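# Convergence of Generalized Benders Decomposition to a Global Optimum Is Undecidable for Bilinear Programs with Two Complicating Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether one can tell in advance if generalized Benders decomposition will find the global optimum of a nonconvex problem. Each cut is taken to be the Lagrangian at the current subproblem solution, the arithmetic is exact, and the tolerance is zero. The problems have bilinear constraints, compact domains and strictly feasible subproblems. First, the question is proved decidable for one complicating variable, provided that the projected function does not have horizontal one-sided tangents at two points of equal height. Second, it is proved undecidable for two complicating variables, even if the gradient of the projected function stays away from zero and all its local minima are global. A single model is constructed in which only two linear constraints on the complicating variables vary. On each instance the method either succeeds from almost every starting point, or converges from at least 99% of them to a point which is not a local minimum of the projected problem. No algorithm can determine which case occurs. A variant shows that no effective list of sufficient conditions can account for all the successful runs.

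## 1. Introduction

Many design and planning models have the form

$$\min_{x,y}\ f(x,y)\quad\text{subject to}\quad G(x,y)\le 0,\quad x\in X,\quad y\in Y \tag{1}$$

and are nonconvex only because they contain products of an $x$-variable and a $y$-variable. Fixing the *complicating variables* $y$ then leaves a linear program, and so does fixing $x$.

Benders (1962) introduced the alternation between a subproblem in $x$ and a master problem in $y$, and Geoffrion (1972) extended it to nonlinear programs. Geoffrion's cuts require the Lagrangian to be minimized over $x$ for every $y$. In applications this minimization is often omitted, and $x$ is held at the last subproblem solution. It is this form that we call generalized Benders decomposition (GBD). Floudas *et al.* (1989) proposed it as a search procedure for global optima, and Cai *et al.* (2001) used it on large water resources models. Cole *et al.* (2026) give a recent application of the decomposition to a bilinear power system model.

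The resulting cuts may be invalid. Sahinidis and Grossmann (1990) gave an example with one complicating variable on which GBD can stop at a point that is not even locally optimal, and they described the outcome for every starting point. They related the failure to the local minima of the projected problem, and singled out convexity as the favorable case. Bagajewicz and Manousiouthakis (1991) also examined the validity of the cuts. Guarantees for nonconvex problems have been obtained by changing the algorithm (Floudas and Visweswaran, 1990; Li *et al.*, 2011). This leaves the question of exactly when the unchanged algorithm works. One might hope to extend the case analysis of Sahinidis and Grossmann to a general test, at least when there are few complicating variables.

Undecidability is a familiar obstacle to such tests. Piecewise affine maps of the plane can simulate Turing machines (Moore, 1990; Koiran *et al.*, 1994), and power maps have been used to hold counters (Kurganskyy *et al.*, 2008). Our coding draws on these ideas and on Minsky (1967). Among numerical methods, Blum *et al.* (1998) showed that the good starting points of Newton's method can be undecidable in the real number model, and Chatziafratis *et al.* (2019) encoded computations in online gradient descent. Lee *et al.* (2023) treated problems whose optimizers cannot be computed, whereas the optima in this paper are known explicitly. We know of no earlier undecidability result for the convergence of a Benders or cutting plane method. The difficulty is that one cannot simply prescribe an iteration map. The cuts must be tangent to a single function, none is ever discarded, and the gap between the bounds must shrink to zero.

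This paper determines how far the analysis of Sahinidis and Grossmann can be extended for bilinear programs, with exact arithmetic and zero tolerance. Section 2 states the algorithm. In Section 3 we prove that its success is decidable for one complicating variable, under a nondegeneracy condition which their example satisfies. In Section 4 we prove that it is undecidable for two complicating variables, under the same condition and even when the projected problem has no local minima other than global ones. The proofs are given in the appendices.

## 2. Statement of Generalized Benders Decomposition

We call (1) a *bilinear program* if the following hold:

(a) $f$ and the components of $G$ have rational coefficients, and are affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$.

(b) $X$ and $Y\subset\mathbb R^n$ are rational polytopes, and $Y$ has nonempty interior.

(c) For every $y\in Y$ there is an $x\in X$ with $G(x,y)<0$.

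The *projected function* and the optimal value are

$$v(y)=\min\{f(x,y): G(x,y)\le0,\ x\in X\},\qquad v^*=\min_{y\in Y}v(y). \tag{2}$$

Write $\mathcal L(x,y,u)=f(x,y)+u^TG(x,y)$. The **algorithm** is as follows.

**Step 1.** Choose $y^1\in Y$ and a tolerance $\epsilon\ge0$. Set $k=1$.

**Step 2.** Solve the linear program in (2) at $y^k$, obtaining an optimal solution $x^k$ and an optimal multiplier vector $u^k$. Form the cut and the upper bound

$$c_k(y)=\mathcal L(x^k,y,u^k),\qquad \mathrm{UBD}_k=\min_{j\le k}v(y^j). \tag{3}$$

**Step 3.** Solve the master problem

$$\mathrm{LBD}_k=\min_{y\in Y}M_k(y),\qquad M_k(y)=\max_{j\le k}c_j(y). \tag{4}$$

If $\mathrm{UBD}_k\le \mathrm{LBD}_k+\epsilon$, stop and return the best point visited. Otherwise let $y^{k+1}$ be a minimizer, increase $k$, and go to Step 2.

Sahinidis and Grossmann also test for termination after the subproblem. This saves the last master problem and does not alter the points visited.

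Each cut is affine and satisfies $c_k(y^k)=v(y^k)$. A run **succeeds** if $\mathrm{UBD}_k$ reaches or tends to $v^*$, and **fails** otherwise. Unless another tolerance is mentioned, $\epsilon=0$.

The following facts are standard; part (ii) is essentially the finite $\epsilon$-convergence theorem of Geoffrion (1972). A short proof is included in Appendix A.

**Theorem 1 (Regularity):** For a bilinear program:

(i) $v$ and all possible cuts have a common Lipschitz constant $\Lambda$ on $Y$.

(ii) In an infinite run, $\mathrm{UBD}_k-\mathrm{LBD}_k\to0$. Hence every run with $\epsilon>0$ is finite.

(iii) Outside a semialgebraic set of dimension less than $n$, $v$ is differentiable and every cut is its tangent plane.

We also use the theorem of Tarski (1951) that first-order statements about polynomial inequalities with rational coefficients are decidable. In particular, $v^*$ can be computed for every bilinear program.

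## 3. Application to Problems with One Complicating Variable

Consider first the example of Sahinidis and Grossmann (1990):

$$\min\ -x-y\quad\text{s.t.}\quad xy\le4,\quad 0\le x\le6,\quad 0\le y\le4. \tag{5}$$

Here $v(y)=-6-y$ for $y\le2/3$ and $v(y)=-4/y-y$ for $y\ge 2/3$. They found that the only successful starting point is the optimum $y=2/3$ itself. The next theorem shows that the outcome for a given starting point can be determined for a large class of such problems.

Call $y\in Y$ *flat* if it is a limit of interior points at which $\nabla v$ exists and tends to zero. Call the program *nondegenerate* if $v$ takes different values at different flat points. Problem (5) is nondegenerate, since its only flat point is $y=2$.

**Theorem 2 (Decidability):** Fix a computable rule for selecting rational optimal solutions and multipliers in Steps 2 and 3. There is an algorithm which, given a nondegenerate bilinear program with $n=1$ and a rational starting point, decides whether GBD succeeds.

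The proof is in Appendix B. It shows that even an infinite run reveals its outcome after finitely many iterations.

**Remark 2.1:** Every bilinear program with $n=1$ becomes nondegenerate when $\pi y$ is added to its objective, for all but finitely many rational $\pi$. This is also proved in Appendix B.

## 4. Application to Problems with Two Complicating Variables

The following is the main result. It holds whichever optimal solutions and multipliers are selected in Steps 2 and 3.

**Theorem 3 (Undecidability):** Let $0<\delta<1$. There exist fixed $f$, $G$ and $X$, a rational rectangle $S$, a computable sequence of quadrilaterals $Y_N\subset\mathbb R^2$, and a recursively enumerable but nonrecursive set $H\subset\mathbb N$, such that the following hold for every $N$.

(i) Problem (1) with $Y=Y_N$ is a bilinear program with $v^*=-1$. It has no flat points, and every local minimizer of $v$ on $Y_N$ is global. The rectangle $S$ lies in $Y_N$ and covers at least a fraction $1-\delta$ of its area.

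(ii) If $N\in H$, then GBD reaches a global minimizer in finitely many iterations from almost every starting point in $Y_N$, and from every starting point in $S$.

(iii) If $N\notin H$, then from every starting point in $S$ the run is infinite and both bounds tend to $0$. The iterates converge to the origin, which is not a local minimizer of $v$. For every tolerance, the value returned exceeds $v^*$ by more than $1$.

**Corollary 3.1:** Success from a given rational starting point is undecidable for nondegenerate bilinear programs with $n=2$. The probability of success from a uniformly random starting point cannot be computed with an error smaller than $(1-\delta)/2$.

**Corollary 3.2:** Fix a rational starting point in $S$. For $N\in H$, every sufficiently small positive tolerance leads to the global optimum. However, no computable positive function of $N$ is a sufficient tolerance for all $N\in H$. Nor does any computable function bound the number of iterations needed on these instances.

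Indeed, a run with such a tolerance or iteration limit would be finite and would decide $H$.

We now describe the example. One of the two variables is used up in making the bounds converge, but it can still serve as a clock. We therefore simulate a machine which has only one counter and is allowed to read the time.

A *clock machine* has states $1,\dots,m$. At time $t$ it has a state $q$ and an integer counter $0\le h\le t$. Put $e=0$ if $h=0$, and $e=1$ otherwise. The pair $(q,e)$ selects an instruction. This is either *halt*, or a new state $q'$ together with one of three operations:

- *keep* $h$;
- *decrement* $h$, which is allowed only for $e=1$;
- *load*, which sets $h$ to the new time $t+1$.

Lemma C1 gives a clock machine for which the set $H$ of all $N$ such that it halts from $q=1$, $t=h=2^N$ is not recursive. Fix this machine.

Let $L\ge9/\delta$ be an integer. Let $T$ and $\sigma$ be small positive rationals, chosen in Appendix C independently of $N$. For $\chi\in[0,1]^{16}$, put $\chi_0=1$ and

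$$\Phi_{qe}(\chi)=2q'+\chi_4,\qquad 2q'+\chi_{16},\qquad 2q'+\sigma,\qquad -1 \tag{6}$$

according as the instruction for $(q,e)$ is keep, decrement, load or halt. With $w=y_2-2qy_1$, define

$$P(y)=\tfrac13y_1^4(1-y_2)+y_2^5, \tag{7}$$

$$Q_{qe}(\chi,y)=\tfrac13y_1^4\Phi_{qe}(\chi)+\max\Big\{0,\ \max_{1\le i\le16}\big|y_1(y_1\chi_i-w\chi_{i-1})\big|,\ (-1)^ey_1^2(\chi_{16}-y_1)\Big\}, \tag{8}$$

$$V_{qe}(y)=\min_{\chi\in[0,1]^{16}}\max\big\{-y_1,\ \ y_1+2P(y),\ \ -y_1+2y_2+2Q_{qe}(\chi,y)\big\}, \tag{9}$$

$$V_g(y)=\max\{4my_1+y_2,\ -2y_1+3y_2\},\qquad V_b(y)=-1+2L(1+y_2/T). \tag{10}$$

The projected function of the example is

$$v(y)=\min\Big\{V_g(y),\ V_b(y),\ \min_{q,e}V_{qe}(y)\Big\}. \tag{11}$$

Lemma C2 constructs a bilinear program having this projected function. The functions $V_{qe}$ carry out the instructions, $V_g$ removes the local minima that are not global, and $V_b$ places the global minima on the line $y_2=-T$.

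Finally, let $t_0=2^N$ and $\rho=\sigma^{8\cdot4^{t_0}}$. The quadrilateral $Y_N$ is given by

$$y_2\ge-T,\qquad y_1-y_2\ge-LT,\qquad y_2\le(2+\sigma)\rho,\qquad y_1\le\rho+\tfrac{\rho}{2}\big(y_2-(2+\sigma)\rho\big). \tag{12}$$

We call these edges the base, the left edge, the top edge and the right edge. Only the last two depend on $N$. The rectangle of starting points is

$$S=[-LT,\,-4T]\times[-T+T/L,\ -T/L]. \tag{13}$$

A start in $S$ produces the cut $-y_1$. The master problem then behaves as if it were maximizing $y_1$ subject to one linear constraint for each later cut. The configuration at time $t$ is represented by the iterate

$$A_t=\big(s,\ (2q+\theta)s\big),\qquad s\approx\sigma^{8\cdot4^t},\quad\theta\approx\sigma^{4^{t-h}}. \tag{14}$$

Raising $\theta$ to the power 4 keeps the counter, raising it to the power 16 decrements it, and resetting it to $\sigma$ loads the time. Comparing $\theta^{16}$ with $s$ tests for zero. Each instruction takes two iterations, as Table 1 shows. After a halt, the coefficient of $y_2$ in the new constraint changes sign, and the master problem jumps to the base.

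**Table 1. Application of GBD to the example (leading terms; $\Phi$ is (6) at $\chi_i=\theta^i$).**

| Iterate | Position | Constraint added | Next LBD |
|---|---|---|---|
| $A_t$ | $(s,(2q+\theta)s)$ | $y_2\le\Phi s^4$ | $-s$ |
| $B_t$ | $(s,0)$ | $y_1\le s^4(1+y_2/3)$ | $-s^4$ |
| $A_{t+1}$, no halt | $(s^4,\Phi s^4)$ | as for $A_t$ | $-s^4$ |
| $A_{t+1}$, after a halt | $(s^4,-s^4)$ | $y_1\le s^{16}(1-14y_2/3)$ | $-s^{16}(1+14T/3)$ |

In this example it is failure that cannot be recognized in finite time. A small modification gives the same property to success.

**Theorem 4 (Reversal):** There exist fixed $f$, $G$ and $X$ which, with the same $Y_N$, $S$ and $H$, give bilinear programs with the following property. From every starting point in $S$, GBD converges to a global minimizer if $N\notin H$. If $N\in H$, it stops at a point which is not a local minimizer of the projected function.

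The proof is in Appendix D. In this version the error on failure is positive but very small.

**Corollary 4.1:** Among pairs consisting of a bilinear program with $n=2$ and a rational starting point, neither the successful pairs nor the failing pairs form a recursively enumerable set. Thus any effective list of checkable sufficient conditions for success omits some successful pair, and the same is true for failure.

Otherwise Theorem 4, or Theorem 3, would allow the complement of $H$ to be enumerated.

**Remark 4.1:** In the failing runs of Theorem 3(iii), no cut exceeds $v$ at any point visited (Appendix D). The values and cuts of the entire run are therefore those of a convex function. Tests that check each cut against the visited points, of the kind used by Kocis and Grossmann (1988) for outer approximation, detect nothing.

**Remark 4.2:** All the cuts used to steer these runs are tangent planes. The conclusions therefore apply also to the cutting plane method of Kelley (1960), run directly on the projected functions.

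## 5. Conclusions

This paper has examined whether the success of GBD on a nonconvex problem can be predicted. For nondegenerate bilinear programs the answer changes between one and two complicating variables. With one variable, a finite analysis always settles the outcome of a run. With two, no general analysis exists, even if the projected problem has only global minima and the starting point is chosen at random.

These results concern exact arithmetic and tolerances tending to zero. For a prescribed positive tolerance the outcome can be found by running the algorithm, but a tolerance small enough to obtain every attainable success cannot be computed. The case of one complicating variable without the nondegeneracy condition remains open.

## Appendix A: Proof of Theorem 1

We use the following facts (van den Dries, 1998). Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic set with empty interior has lower dimension, and so does the boundary of any semialgebraic set. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function is $C^1$ outside a set of lower dimension.

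**Proof:** (i) The function $\max_{x\in X}\min_i(-G_i(x,y))$ is continuous and positive on $Y$, so it has a positive minimum. Inserting a maximizing $x$ into $v(y)\le\mathcal L(x,y,u)$ bounds all optimal multipliers uniformly. Hence $\mathcal L(x,\cdot,u)$ has a Lipschitz constant $\Lambda$ independent of $x\in X$ and of the optimal $u$. If $u$ is optimal at $y$, then

$$v(y')\ge\min_{x\in X}\mathcal L(x,y',u)\ge v(y)-\Lambda\|y-y'\|.$$

(ii) The gap is nonincreasing, and it is positive in an infinite run. For $j<k$,

$$\mathrm{UBD}_{k-1}\le c_j(y^j)\le \mathrm{LBD}_{k-1}+\Lambda\|y^k-y^j\|.$$

By compactness the last norm can be made arbitrarily small.

(iii) The exceptional set is semialgebraic. Suppose that it has an interior point. Then on some ball $v$ is $C^1$, and there are $C^1$ optimal pairs $(x(y),u(y))$ whose cut has a slope different from $\nabla v(y)$. We have $v(y)=\mathcal L(x(y),y,u(y))$. By the saddle point property, $\mathcal L(x(y'),y,u(y))$ has a minimum at $y'=y$, and $\mathcal L(x(y),y,u(y'))$ has a maximum there. The chain rule gives $\nabla v=\nabla_y\mathcal L$, a contradiction. ∎

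## Appendix B: Proof of Theorem 2

**Proof:** Simulate the run. If it stops, or if $\mathrm{UBD}_k=v^*$, the answer is known. Otherwise put $J_k=\{y\in Y:M_k(y)\le\mathrm{UBD}_k\}$ and test the following two statements, both decidable by Tarski's theorem.

(F) The set $J_k$ contains no global minimizer.

(G) There is a global minimizer $y^*$ with $M_k(y^*)\le v^*$ such that every cut obtainable at a point $y$ with $M_k(y)\le v^*$ is at most $v^*$ at $y^*$.

All later iterates lie in the compact set $J_k$, so (F) implies failure. If (G) holds, induction gives $\mathrm{LBD}_j\le M_j(y^*)\le v^*$ for all $j\ge k$. The run then succeeds, by the stopping rule or by Theorem 1(ii). It remains to show that one of the tests eventually holds in an infinite run. Let $\bar v$ be the common limit of the bounds.

*Order of the iterates.* No cut has slope zero, since the run would then stop. Call $y^j$ a *left* point if its cut has negative slope, and a *right* point otherwise. For $k>j$,

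$$c_j(y^k)\le\mathrm{LBD}_{k-1}<\mathrm{UBD}_{k-1}\le c_j(y^j).$$

Thus the iterates are distinct, the left points increase, the right points decrease, and every left point is below every right point. Both kinds occur, since otherwise the master problem would return the same endpoint twice. From then on $y^{k+1}$ is interior to $Y$. Hence some left cut and some right cut both equal $\mathrm{LBD}_k$ at $y^{k+1}$.

If $y^j$ and $y^k$ are consecutive points of the same kind, then $\bar v\le v(y^k)\le\bar v+2\Lambda|y^k-y^j|$. Therefore $v(y^k)\to\bar v$. Also, every cut is at most $\bar v$ at every accumulation point of the run.

*The sets $J_k$ shrink to a point.* Suppose that both kinds of point occur infinitely often, with limits $y^-\le y^+$, and assume $y^-<y^+$. For a late left point $y^{k+1}$, some right cut equals $\mathrm{LBD}_k$ there and is at most $\bar v$ at $y^+$. Its slope is positive and at most

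$$(\bar v-\mathrm{LBD}_k)/(y^+-y^-),$$

which tends to zero. So the slopes at infinitely many distinct right points tend to zero. By Theorem 1(iii), $y^+$ is flat. By symmetry so is $y^-$. As $v(y^-)=v(y^+)=\bar v$, this contradicts nondegeneracy. Hence $y^-=y^+=:\bar y$. Since $J_k$ lies between the latest left and right points, it shrinks to $\bar y$.

Suppose instead that there are finitely many left points, and let $\bar y$ be the limit of the right points. The maximum $M^-$ of the left cuts is strictly decreasing, and $M^-(y^{k+1})=\mathrm{LBD}_k$ for large $k$. Thus

$$M^-(\bar y)=\bar v,\qquad M^-(y)>\bar v\quad\text{for }y<\bar y. \tag{B-1}$$

Again $J_k$ shrinks to $\bar y$. The remaining case is symmetric. In every case $v(\bar y)=\bar v$ and $M_k(\bar y)\le\bar v$ for all $k$.

*One of the tests holds.* If $\bar v>v^*$, then (F) eventually holds. If $\bar v=v^*$, take $y^*=\bar y$ and consider the points to the left of $\bar y$.

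If there are finitely many left points, (B-1) eventually excludes that side from $\{M_k\le v^*\}$. Otherwise the semialgebraic function $v(y)+v'(y)(\bar y-y)-v^*$ is nonpositive along a sequence increasing to $\bar y$. It is then nonpositive on an interval to the left of $\bar y$. By Theorem 1(iii), we may take this interval so short that all cuts on it are tangents.

The right side is treated in the same way, and a cut at $\bar y$ has value $v^*$ there. Since $\{M_k\le v^*\}\subset J_k$, statement (G) eventually holds. ∎

**Proof of Remark 2.1:** The set of real $\pi$ for which $v(y)+\pi y$ is degenerate is semialgebraic. If it is infinite, then on some interval there are $C^1$ selections $y^-(\pi)<y^+(\pi)$ of flat points with equal values. An endpoint or nonsmooth point of $v$ is flat for at most two values of $\pi$, so we may assume $v'(y^\pm)=-\pi$. Differentiating $v(y^-)+\pi y^-=v(y^+)+\pi y^+$ with respect to $\pi$ gives $y^-=y^+$, a contradiction. ∎

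## Appendix C: Proof of Theorem 3

We need four lemmas. The first rests on the following result (Minsky, 1967, Chapter 14). There is a machine with two counters, using increments, decrements and zero tests, for which halting from the counter values $(N,0)$ is undecidable.

**Lemma C1:** There is a clock machine for which the set $H$ is recursively enumerable and not recursive.

**Proof:** Represent the two counters $(i,j)$ by a configuration with $h=t=2^i3^j5^l$, where $l$ is arbitrary.

A *pass* with pattern $(r_1,\dots,r_p)$, where each $r_i\ge2$, counts $h$ down to zero. It spends $r_1,\dots,r_p,r_1,\dots$ steps on the successive units. The first step for a unit is a decrement and the other steps keep $h$, except that the last step is a load if $h=0$. Finitely many states suffice for this.

A pass which starts with $h=t$ ends with the counter again equal to the time. If $p$ divides $t$, it multiplies the time by $1+(r_1+\dots+r_p)/p$. The patterns

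$$(4),\qquad(9),\qquad(14),\qquad(11,12),\qquad(7,7,8)$$

give the factors $5$, $10$, $15$, $25/2$ and $25/3$. The last four increment or decrement $i$ or $j$. During the first, the machine can count the units modulo 6, and so learn whether $i$ and $j$ are zero. Thus Minsky's machine is simulated from $t=h=2^N$. ∎

For the next lemma, a *block* is a function

$$V_\alpha(y)=\min_{\chi\in[0,1]^{16}}\ \max_{p\in\mathcal P_\alpha}p(\chi,y),$$

where $\mathcal P_\alpha$ is a finite set of rational polynomials which are affine in $\chi$ and of degree at most five in $y\in\mathbb R^2$. The functions (9) and (10) are blocks, once the maxima and absolute values in (8) are expanded.

**Lemma C2:** Let $v$ be the minimum of finitely many blocks. There are $f$, $G$ and $X$ such that, for every rational polygon $Y\subset[-\frac12,\frac12]^2$, problem (1) is a bilinear program with projected function $v$. Moreover, at a point $\bar y\in Y$:

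(i) Suppose that $\bar p$ is a polynomial in $y$ alone, and that $p\in\mathcal P_\alpha$ and $p(\chi,\bar y)=V_\alpha(\bar y)=v(\bar y)$ always imply $p=\bar p$. Then every cut is the tangent plane of $\bar p$.

(ii) Suppose that only one block attains $v(\bar y)$, that it is differentiable at $\bar y$, and that its minimizing $\chi$ is unique there. Then every cut is the tangent plane of this block.

**Proof:** Introduce variables $\lambda_\alpha\ge0$ with sum one, and $\psi_{\alpha i}\in[0,\lambda_\alpha]$. Write $\psi_\alpha=\lambda_\alpha\chi_\alpha$. Expand each $\lambda_\alpha p(\chi_\alpha,y)$ as a sum of terms $x_0\xi_1(y)\cdots\xi_5(y)$. Here $x_0$ is a rational multiple of $\lambda_\alpha$ or of some $\psi_{\alpha i}$, and each $\xi_j$ is one of $1$, $1+y_1$, $1+y_2$.

Give each term its own variables $x_1,\dots,x_5$, and each block a variable $\tau_\alpha$. Let $f=\sum_\alpha\tau_\alpha$, and let $G\le0$ consist of

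$$\xi_j(y)x_{j-1}-x_j\le0\quad(j=1,\dots,5),\qquad \sum_{\text{terms of }p}x_5-\tau_\alpha\le0\quad(p\in\mathcal P_\alpha). \tag{C-1}$$

Since $\xi_j>0$, these constraints imply $\tau_\alpha\ge\lambda_\alpha\max_pp(\chi_\alpha,y)$. Equality holds for the *natural solution*, in which $x_j=\xi_jx_{j-1}$ and $\tau_\alpha$ is as small as possible. Increasing $x_1,\dots,x_5$ and $\tau_\alpha$ slightly, in this order, gives a strictly feasible solution.

Let $X$ consist of the constraints on $(\lambda,\psi)$, together with bounds on the other variables so wide that all these solutions satisfy them strictly. The projected function is then $\min_\lambda\sum_\alpha\lambda_\alpha V_\alpha=v$.

Take any optimal solution at $\bar y$, and optimal multipliers $u_j$ and $\mu_{\alpha p}$ for the two groups in (C-1). The natural solution with the same $(\lambda,\psi)$ is also optimal, so it minimizes the Lagrangian over $X$. The coefficients of $\tau_\alpha$ and $x_1,\dots,x_5$ in the Lagrangian therefore vanish:

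$$\sum_p\mu_{\alpha p}=1,\qquad u_5=\mu_{\alpha p},\qquad u_j=u_{j+1}\xi_{j+1}(\bar y)\quad(j<5).$$

The Lagrangian at $\bar y$ reduces to $\sum\lambda_\alpha\mu_{\alpha p}p(\chi_\alpha,\bar y)$, and its minimum is $v(\bar y)$. Hence

$$\sum_p\mu_{\alpha p}\,p(\chi,\bar y)\ge v(\bar y)\quad\text{for all }\alpha\text{ and }\chi. \tag{C-2}$$

If $\mu_{\alpha p}>0$, then all the $u_j$ belonging to $p$ are positive, and the corresponding constraints are tight. By the product rule, the slope of the cut is

$$g=\sum_{\alpha,p}\lambda_\alpha\mu_{\alpha p}\nabla_yp(\chi_\alpha,\bar y).$$

By optimality, $\lambda_\alpha>0$ only if $V_\alpha(\bar y)=v(\bar y)$ and $\chi_\alpha$ is a minimizer. By complementary slackness, $\lambda_\alpha\mu_{\alpha p}>0$ only if also $p(\chi_\alpha,\bar y)=v(\bar y)$. This proves (i).

In case (ii), $\lambda_\alpha=1$. By compactness and uniqueness, minimizers $\chi(y)$ tend to $\chi_\alpha$ as $y\to\bar y$. Using (C-2),

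$$V_\alpha(y)\ge\sum_p\mu_{\alpha p}\,p(\chi(y),y)\ge V_\alpha(\bar y)+g^T(y-\bar y)+o(\|y-\bar y\|).$$

Differentiability forces $g=\nabla V_\alpha(\bar y)$. ∎

**Choice of constants.** From now on $\|\cdot\|$ is the maximum norm, and $\gamma=1/(16(m+L)^2)$. The polynomial $P$, and the polynomials whose maximum is $Q_{qe}$, contain only terms of degree at least two in $y$. Their coefficients are bounded in terms of $m$, for all $\chi$ and all $\sigma\le1$. We can therefore choose $T$ so that each of them satisfies

$$|p|\le\gamma\|y\|,\qquad\|\nabla_yp\|_1\le\gamma\qquad\text{for }\|y\|\le(L+1)T, \tag{C-3}$$

and so that $(4m+5)(L+1)T\le\frac12$.

We then take $\sigma$ sufficiently small in terms of $m$, $L$ and $T$. In particular $3\rho\le T/L$. All constants in $O(\cdot)$ below depend only on $m$.

We have $S\subset Y_N\subset[-(L+1)T,T]\times[-T,T/L]$, so $S$ covers at least the fraction

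$$\frac{(L-4)(1-2/L)}{(L+2)(1+1/L)}\ge1-\frac9L\ge1-\delta$$

of $Y_N$. On $Y_N$, every polynomial in the blocks other than $V_b$ has absolute value at most $\frac12$. Thus $v^*=-1$, and it is attained exactly on the base. Note also that $V_b\ge1$ for $y_2\ge-T+T/L$.

**Lemma C3:** Let $d=(-1,-1)$. At every $y\in Y_N$ off the base, one of the following holds.

(i) The direction $d$ is feasible, and the upper directional derivative of $v$ along it is at most $-\frac12$.

(ii) We have $v(y)=-y_1>0$, and the statement in (i) holds for the direction $(1,0)$.

Furthermore, every cut at a point of $S$ is $-y_1$, and $v>0$ on $S$.

**Proof:** By (12), $d$ is feasible at every point off the base. By (C-3), every polynomial in the blocks except $-y_1$ has derivative at most $-\frac12$ along $d$.

Fix a block and a $\chi$ attaining $v(y)$. If $-y_1$ is not among the polynomials attaining the maximum, then (i) holds. It also holds at $y=0$, where $v=V_g=0$.

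Otherwise $y\ne0$ and $v(y)=V_{qe}(y)=-y_1$. Then (9) and (C-3) give $y_1,y_2\le\gamma\|y\|$. If $y_1\ge-\gamma\|y\|$, it follows that $y_2=-\|y\|$, and hence

$$V_g(y)\le\max\{4m\gamma-1,\ 2\gamma-3\}\,\|y\|<-\gamma\|y\|\le v(y),$$

which is impossible. So $y_1<-\gamma\|y\|$, and $y_1+2P<-y_1$. The remaining polynomials of this block have derivative at most $-1+2\gamma$ along $(1,0)$. This direction is feasible because $y_1>0$ on the right edge. Thus (ii) holds.

On $S$ we have $y_1+P<0$, and $y_2+Q_{qe}\le-T/L+\gamma LT<0$ for all $\chi$. Also $V_g\ge-2y_1+3y_2>-y_1$ and $V_b\ge1>-y_1$. Lemma C2(i) applies with $\bar p=-y_1$. ∎

**Lemma C4:** Suppose that $c_1(y)=-y_1$ and $v(y^1)>0$. Then the run continues through points $A_{t_0},B_{t_0},A_{t_0+1},B_{t_0+1},\dots$, at all of which $v>0$. If the machine does not halt, this sequence is infinite, it tends to the origin, and both bounds tend to zero. If the machine halts at time $t$, then $A_{t+1}$ is followed by a point on the base.

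**Proof:** We begin with two observations.

*Master problems.* Write each cut after the first as $-y_1+2W(y)$. Call $W\le0$ a *constraint*, and use the same word for the four inequalities (12). Suppose that a point $z$ satisfies all constraints, and that two of them, $W'$ and $W''$, vanish at $z$. Suppose also that their gradients are independent and that

$$(1,0)=\mu'\nabla W'+\mu''\nabla W'',\qquad\mu',\mu''>0,\qquad\mu'+\mu''<2. \tag{C-4}$$

Let $\omega(y)$ be the maximum of zero and all the constraint functions. For $y\in Y_N$,

$$M_k(y)+z_1=\mu'(\omega-W')+\mu''(\omega-W'')+(2-\mu'-\mu'')\,\omega\ \ge0,$$

with equality only at $z$. So $z$ is the unique master solution, and $\mathrm{LBD}_k=-z_1$.

We shall mostly apply this to a pair of the form

$$C:\ \kappa(y_1-by_2-\beta)\le0,\qquad D:\ \kappa'(y_2-ay_1-\beta')\le0, \tag{C-5}$$

where $\kappa,\kappa'\in[\frac34,\frac54]$, $|a|\le\frac14$ and $0<b\le\beta\le\rho$. Such a pair satisfies (C-4), with $\mu'=1/(\kappa(1-ab))$ and $\mu''=b/(\kappa'(1-ab))$.

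*Levels.* Say that a number $r$ has *level* $j$ if

$$2(\sigma/4)^j\le r\le\tfrac12(4\sigma)^j.$$

The number $\sigma^j$ has level $j$, and every number in $[\sigma/2,2\sigma]$ has level 1. If $r$ has level $j$, and $r'$ is within a factor 2 of $r^i$ with $i\ge2$, then $r'$ has level $ij$.

*Induction hypothesis.* When the machine has configuration $(q,h)$ at time $t$, we assert the following.

(H1) The master solution is $A_t=(s,(2q+\theta)s)$, where $s$ has level $8\cdot4^t$ and $\theta$ has level $4^{t-h}$.

(H2) $A_t$ is the intersection of two constraints $C_t$ and $D_t$ of the form (C-5).

(H3) All other constraints hold on $Z_t=[-2s,2s]\times[-T,s]$.

At $t=t_0$ this holds with $s=\rho$ and $\theta=\sigma$, the two constraints being the right and top edges.

Assume it at time $t$. From (H2), $\beta=s(1+O(s))$ and $\beta'\ge\frac74s$. Therefore

$$D_t\text{ holds on }Z_t,\qquad C_t\text{ holds on }Z_t\cap\{|y_1|\le s/2\}. \tag{C-6}$$

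From (H1), $0<\theta\le2\sigma$, and

$$\theta^{16}/s\le(64\sigma)^{8\cdot4^t}\le\tfrac12\ \text{ if }h=0,\qquad s/\theta^{16}\le(64\sigma)^{4\cdot4^t}\le\tfrac12\ \text{ if }h>0. \tag{C-7}$$

*The cut at $A_t$.* Near $A_t$, the third entry in (9) is the largest for every $\chi$ and in every block $V_{qe}$. The maximum in (8) equals $y_1^2E$, where

$$E=\max\Big\{0,\ \max_i|\chi_i-\vartheta\chi_{i-1}|,\ (-1)^e(\chi_{16}-y_1)\Big\},\qquad\vartheta=w/y_1.$$

If $0\le\vartheta\le1$, then $|\chi_i-\vartheta^i|\le16E$ for all $i$. There are three kinds of block.

- If the state is wrong, then $\vartheta$ is at distance at least 1 from $[0,1]$ at $A_t$. Hence $E\ge1$.
- If the state is right and $e$ is wrong, (C-7) gives $E\ge s/2-16E$ at $A_t$. Hence $E\ge s/34$.
- If both are right, (C-7) shows that near $A_t$ we have $E=0$ exactly when $\chi_i=\vartheta^i$ for all $i$. Any other $\chi$ increases $Q_{qe}$ by at least $(y_1^2-\frac{16}{3}y_1^4)E>0$.

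In the first two cases $Q_{qe}\ge s^3/34-O(s^4)$, while the minimum in the third is $O(s^4)$. Moreover $V_g(A_t)\ge(4m+2)s$ and $V_b(A_t)\ge1$. So only the correct block attains

$$v(A_t)=(4q+2\theta-1)s+O(s^4)>0,$$

and its minimizing $\chi$ is unique. Near $A_t$ this block equals $-y_1+2y_2+2\bar Q(y)$. Here $\bar Q$ is smooth and homogeneous of degree four, with $\nabla\bar Q(A_t)=O(s^3)$ and $\bar Q(A_t)=\frac13s^4\Phi$. The number $\Phi$ is the value of (6) at $\chi_i=\theta^i$.

Lemma C2(ii) and Euler's identity give the new constraint

$$y_2+\nabla\bar Q(A_t)^Ty-s^4\Phi\le0. \tag{C-8}$$

Call it $D_{t+1}$. It has the form in (C-5), with $\kappa'=1+O(s^3)$, $a=O(s^3)$ and $\beta'=s^4(\Phi+O(s^3))$.

*The cut at $B_t$.* The constraints $C_t$ and $D_{t+1}$ meet at

$$B_t=\big(s(1+O(s)),\ O(s^4)\big)\in Z_t.$$

By (H3) and (C-6), this is the next master solution. At $B_t$, the first and third entries in (9) are negative for all $\chi$, while $V_g>3y_1$ and $V_b\ge1$. So Lemma C2(i) applies with $\bar p=y_1+2P>0$.

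At any point $\bar y$, the tangent plane of $y_1+2P$ gives the constraint

$$\Big(1+\tfrac43\bar y_1^3(1-\bar y_2)\Big)y_1+\Big(5\bar y_2^4-\tfrac13\bar y_1^4\Big)y_2-\Big(\bar y_1^4-\tfrac43\bar y_1^4\bar y_2+4\bar y_2^5\Big)\le0. \tag{C-9}$$

For $\bar y=B_t$, call it $C_{t+1}$. It has the form in (C-5), with $\kappa=1+O(s^3)$, $b=s^4(\frac13+O(s))$ and $\beta=s^4(1+O(s))$.

*The next configuration.* The constraints $C_{t+1}$ and $D_{t+1}$ meet at

$$A_{t+1}=\big(s',\ (\Phi+O(s))s'\big),\qquad s'=s^4(1+O(s)). \tag{C-10}$$

This point and the rectangle $Z_{t+1}$ lie in $Z_t\cap\{|y_1|\le s/2\}$, where all older constraints hold. Hence $A_{t+1}$ is the next master solution, and (H2) and (H3) hold at time $t+1$. The number $s'$ has level $8\cdot4^{t+1}$.

Suppose that the instruction is not a halt. Then $\Phi=2q'+\bar\theta$, where $\bar\theta$ is $\theta^4$, $\theta^{16}$ or $\sigma$. Since a decrement requires $h\ge1$, in all three cases $\bar\theta\ge(\sigma/4)^{4\cdot4^t}$. Therefore

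$$s/\bar\theta\le(64\sigma)^{4\cdot4^t}\le64\sigma.$$

For small $\sigma$, the error $O(s)$ added to $\Phi$ in (C-10) is thus at most $\bar\theta/2$, uniformly in $t$ and $N$. The new $\theta$ is within a factor 2 of $\bar\theta$. Its level is accordingly $4^{t+1-h}$, $4^{t+1-(h-1)}$ or $1$, as required for keep, decrement and load. This proves (H1) at time $t+1$.

All the points visited so far have $v>0$, and all the values $\mathrm{LBD}_k=-z_1$ are negative. So the run does not stop. If the machine never halts, then $s\to0$, and the assertion follows.

*Halting.* If the instruction is a halt, then $\Phi=-1$ and $A_{t+1}=(s',-s'(1+O(s)))$. The first and third entries in (9) are negative there, $V_g>2s'$ and $V_b\ge1$. So Lemma C2(i) again applies with $\bar p=y_1+2P>0$.

This time the coefficient of $y_2$ in (C-9) is $(s')^4(\frac{14}{3}+O(s))>0$. The new constraint meets the base at a point $z=(z_1,-T)$ with $0<z_1=O((s')^4)$. This point satisfies $C_{t+1}$ and $D_{t+1}$ by their explicit forms, and the older constraints by (H3) and (C-6). The new constraint and the base satisfy (C-4), with $\mu'=1+O(s)$ and $0<\mu''=O((s')^4)$. Hence $z$ is the unique master solution. Since $-z_1<0<\mathrm{UBD}_k$, the next subproblem is solved at $z$. ∎

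**Proof of Theorem 3:** Apply Lemma C2 to (11), and take $H$ from Lemma C1. The optimal value and the area of $S$ were found above.

By Lemma C3, no point off the base is a local minimizer, and $\|\nabla v\|_1\ge\frac12$ at every interior point where the gradient exists. This proves (i).

For starting points in $S$, statements (ii) and (iii) follow from Lemmas C3 and C4. A positive tolerance only truncates the run, so in (iii) the value returned is always positive.

It remains to treat almost every starting point when $N\in H$. Discard the boundary of $Y_N$, the exceptional set of Theorem 1(iii), and the boundary of the semialgebraic set $\{v=-y_1\}$. These sets have measure zero. At any remaining starting point the first cut is the tangent plane of $v$.

In case (i) of Lemma C3, this cut decreases along $d$. Then $\mathrm{LBD}_1<\mathrm{UBD}_1$, and every master solution lies on the base. The second iterate is therefore optimal.

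In case (ii), $v=-y_1>0$ in a neighborhood of the starting point. The first cut is $-y_1$, and Lemma C4 leads to the base. ∎

## Appendix D: Proofs of Theorem 4 and Remark 4.1

**Proof of Theorem 4:** Add the two polynomials $0$ and

$$R(y)=1-2L^2(1+y_2/T)^2$$

to every block, and apply Lemma C2. The projected function becomes $\tilde v=\max\{v,0,R\}$. Its minimum is $\tilde v(0)=0$.

On $S$, and at all the points $A_t$ and $B_t$, we have $v>0>R$. There the values, and the hypotheses of Lemma C2 used above, are unchanged. The run from $S$ is therefore the one in Lemma C4, for as long as it stays off the base.

If $N\notin H$, it converges to the origin, which is now a global minimizer.

If $N\in H$, it reaches the base. There $\tilde v=R=1$, no other polynomial has this value, and $\nabla R=0$. By Lemma C2(i) the cut is the constant $1$, which exceeds the upper bound, and the run stops. The point returned is off the base, and $\tilde v=v$ near it. By Lemma C3 it is not a local minimizer. ∎

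**Proof of Remark 4.1:** A cut is negative at all later iterates, where $v>0$. For a cut $-y_1+2W$ and an earlier iterate $y$, we must show that $W(y)\le\frac12(v(y)+y_1)$. There are three cases, with $s$ as in (H1).

- At $y^1\in S$ the right side is zero. Since $y_1\le-4T$ and $y_2\le-T/L$, both (C-8) and (C-9) hold there when $\sigma$ is small.
- At $A_t$ the right side is $y_2+\frac13s^4\Phi$, with $y_2\ge2s$ and $\Phi\ge2$. Later cuts of type (C-8) have $W\le y_2+O(s^{13})$. Later cuts of type (C-9) have $W\le s(1+O(s))$.
- At $B_t$ the right side is $y_1+s^4(\frac13+O(s))$. Later cuts of type (C-8) have $W=O(s^4)$. Later cuts of type (C-9) have $W\le y_1+O(s^{13})$.

The inequality holds in each case. The supremum of all the cuts is therefore a convex function which agrees with $v$ at every iterate and is supported there by the corresponding cut. ∎
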